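# One Constraint Defeats Realizability in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In unconstrained offline reinforcement learning (RL), Bellman completeness can be replaced by realizability of the candidate policies' value functions and of an optimal policy's marginalized importance weight. We prove that this replacement fails as soon as there is one constraint. With three candidate policies, twelve value functions, two weights and constant concentrability for every candidate, every algorithm needs $\Omega(\sqrt{|\mathcal S|})$ transitions to reach constant accuracy, where $\mathcal S$ is the state space. Yet every Lagrangian relaxation of the same problem can be solved without data. Lower bounds exponential in the horizon remain with full trajectories, and with coverage of every policy. We then determine the cost of two repairs. If the weights of the components of the optimal mixture are realizable, or if Bellman completeness holds, coverage of the optimal policy alone suffices. For a unique optimum and a constant discount factor, the minimax sample complexity is then linear in the number of constraints.

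## 1 INTRODUCTION

In offline constrained RL, a learner uses logged data to find a policy with high reward whose expected costs stay below given thresholds. The best such policy generally has to randomize [1]. Given a policy class $\Pi$, the standard formulation therefore optimizes over mixtures of its members [4, 9].

Guarantees for large state spaces rest on a representational assumption and a coverage assumption. Without constraints, a mild combination is enough: one function class contains the value functions of the policies in $\Pi$, and a second contains the bounded *marginalized importance weight* (MIW) of an optimal policy [7, 13, 15]. Bellman completeness is not needed.

Hong, Li and Tewari [4] proposed using these assumptions for constrained RL. Their algorithm, PDCA, also assumes Slater's condition and coverage of all of $\Pi$, and its sample complexity is logarithmic in the number $I$ of constraints. It calls two oracles, one for policy evaluation and one for no-regret policy optimization. This leaves two questions. Do the assumptions themselves make the problem learnable, as they do without constraints? And, as those authors ask, can coverage be weakened to the optimal policy alone?

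Our contributions are as follows.

- **The assumptions do not suffice.** Under the five assumptions of the main theorem of [4], with one constraint, no algorithm has sample complexity independent of the number of states (Theorem 1). The learner may use unlimited computation and return any history-dependent policy. To our knowledge, this is the first set of standard assumptions shown to make unconstrained offline RL learnable but not constrained offline RL.
- **The failure is robust.** Polynomial sample complexity remains impossible with full trajectories, or with coverage of every history-dependent policy, or when the value functions of a stationary optimal policy are also realizable (Theorem 2).
- **Single-policy coverage has a sharp price.** If the MIWs of the components of the optimal mixture are realizable, or under Bellman completeness, a pessimistic linear program succeeds without Slater's condition or either oracle (Theorem 3). Its sample complexity is linear in $I$, and at discount factor $1/2$ it is optimal up to a constant (Theorem 4).

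### 1.1 Related Work

**Offline RL with realizable weights.** Jiang and Huang [7] show that maximizing a lower value bound competes with every policy in $\Pi$ whose MIW is realizable. Zanette and Wainwright [13] and Zhu et al. [15] give finite-sample results of this kind. Our upper bound uses confidence sets from this line of work and from Xie et al. [12]. Its new content is the dependence on the number of mixture components.

**Offline constrained RL.** Le et al. [9] assume completeness and coverage of all nonstationary policies. Results under partial coverage use further structure: linear MDPs [5], a reference policy in $\Pi$ [11], or an auxiliary function class that validates every candidate weight [14]. The closest result is PDOCRL, by Ko, Tewari and Hong [8]. Its analysis places a stationary optimal policy inside a class all of whose value functions are realizable. They also show that a particular saddle-point formulation can have spurious solutions under weaker conditions. Our lower bounds apply to all algorithms. For tabular problems with exact feasibility, Chen et al. [2] obtain a complexity proportional to $\min\{|\mathcal S||\mathcal A|,|\mathcal S|+I\}$. In our setting $I$ multiplies the complexity of the function classes, even when violations are tolerated.

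**Lower bounds.** Foster et al. [3] show that value realizability and concentrability are insufficient for offline RL. Jia et al. [6] prove lower bounds for policy evaluation from policy-induced data and from trajectories. Liu et al. [10] treat $Q^\star$-approximation with completeness and partial coverage. None of these lower bounds gives the learner a small class containing the optimal MIW. We borrow hidden random subsets of states from [3]. From [6] we borrow the ideas of reshuffling states along a trajectory and of amplifying a coverage gap along a chain. The new ingredient is a constraint that forces two policies to be mixed in exactly the proportion that cancels the hidden subset from the MIW.

**Table 1.** Every row assumes that the value functions of $\Pi$ are realizable. Notation is defined in Section 2.

| Result | Constraints | Coverage | Further assumptions | Samples |
|---|---|---|---|---|
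| [7, 13, 15] | none | $\pi^\star$ | $w^{\pi^\star}\in\mathcal W$ | $1/\epsilon^2$ |
| MBCL [9] | $I$ | nonstationary policies | completeness | $1/\epsilon^2$ |
| PDCA [4] | $I$ | all of $\Pi$ | $w^{\pi^\star}\in\mathcal W$, two oracles | $1/\epsilon^2$ |
| PDOCRL [8] | $I$ | $\pi^\star$ | $w^{\pi^\star}\in\mathcal W$, $\pi^\star\in\Pi$ | $1/\epsilon^2$ |
| **Theorem 1** | one | all of $\Pi$ | $w^{\pi^\star}\in\mathcal W$ | $\Omega(\sqrt{\lvert\mathcal S\rvert})$ |
| **Theorems 3, 4** | $I$ | $\pi^\star$ (unique) | component MIWs or completeness | $\Theta(I/\epsilon^2)$ |

## 2 PRELIMINARIES & NOTATIONS

**Notation.** Let $[N]=\{1,\dots,N\}$. The uniform distribution on $X$ is $\mathrm{Unif}(X)$, total variation distance is $\mathrm{TV}$, and logarithms are natural.

### 2.1 Constrained Markov Decision Process

A constrained MDP has finite state and action sets $\mathcal S,\mathcal A$, a transition kernel $P$, a reward $R$ and costs $C_1,\dots,C_I$ with values in $[0,1]$, a discount factor $\gamma$ and an initial state $s_0$. Only $P$ is unknown. Put $H=1/(1-\gamma)$. Where convenient we use state-dependent action sets, which can be padded with unused duplicate actions.

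A *policy* may be randomized and history-dependent. Its value for $U\in\{R,C_1,\dots,C_I\}$ and its occupancy measure are

$$J_U(\pi)=\mathbb E^\pi\sum_{t\ge0}\gamma^tU(s_t,a_t),\qquad d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a).$$

For stationary $\pi$, let $Q_U^\pi$ and $V_U^\pi$ be the action-value and state-value functions. Write $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$ and $(\mathcal T_U^\pi f)(s,a)=U(s,a)+\gamma\,\mathbb E[f(s',\pi)\mid s,a]$.

### 2.2 Function Approximation

The learner has a finite class $\Pi$ of stationary policies and a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H]$. Assumptions 1–5 below are those of [4], with the same numbering.

**Assumption 1 (Value realizability).** $Q_U^\pi\in\mathcal F$ for every $\pi\in\Pi$ and every $U$.

### 2.3 Offline Constrained RL

A mixture $\sum_j\beta_j\pi_j\in\mathrm{Conv}(\Pi)$ draws $\pi_j$ with probability $\beta_j$ and follows it forever. Given thresholds $\tau_i$, let $\pi^\star$ solve

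$$\max_{\pi\in\mathrm{Conv}(\Pi)}J_R(\pi)\quad\text{subject to}\quad J_{C_i}(\pi)\le\tau_i,\quad i\in[I].\tag{OPT}$$

This is a linear program in the mixing weights. If its solution is unique, it is a vertex and has at most $I+1$ components.

**Definition 1.** A policy $\pi$, not necessarily in $\mathrm{Conv}(\Pi)$, is *$\epsilon$-good* if $J_R(\pi)\ge J_R(\pi^\star)-\epsilon$ and $J_{C_i}(\pi)\le\tau_i+\epsilon$ for all $i$.

**Assumption 2 (Slater's condition).** For a known $\varphi>0$, some $\pi\in\Pi$ has $J_{C_i}(\pi)\le\tau_i-\varphi H$ for all $i$.

### 2.4 Offline Dataset and Importance Weights

The dataset $\mathcal D$ consists of $n$ independent triples $(s,a,s')$ with $(s,a)\sim d^\mu$ and $s'\sim P(\cdot|s,a)$, where $\mu\in\Pi$ is the behavior policy. We write $\mathbb E_\mu$ and $\|\cdot\|_{2,\mu}$ for the mean and $L^2$ norm under $d^\mu$, and $\mathbb E_{\mathcal D}$ and $\|\cdot\|_{2,\mathcal D}$ for their empirical versions.

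The MIW of $\pi$ is $w^\pi=d^\pi/d^\mu$, with $0/0=0$. It satisfies $\|w^\pi\|_{2,\mu}^2\le\|w^\pi\|_\infty$. The learner has a finite class $\mathcal W$ of nonnegative functions.

**Assumption 3 (Concentrability).** $\|w^\pi\|_{2,\mu}\le C_{\ell_2}$ for every $\pi\in\Pi$.

**Assumption 4 (Bounded weights).** Every $w\in\mathcal W$ has $\|w\|_\infty\le C_\infty$ and $\|w\|_{2,\mu}\le C_{\ell_2}$.

**Assumption 5 (MIW realizability).** $w^{\pi^\star}\in\mathcal W$.

A *family* is a set of models that differ only in $P$. The learner knows the family, as well as $\Pi,\mathcal F,\mathcal W$, the thresholds and $\mu$. We call a family *hard* for a given amount of data if every learner, in some model of the family, fails with probability greater than $1/3$ to return an $\epsilon_0$-good policy, where $\epsilon_0=10^{-5}$.

## 3 CONSTRUCTION, ALGORITHM & MAIN RESULTS

We first describe the hard instance and the algorithm, and then state the four theorems.

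### 3.1 The Hard Instance

Fix $\gamma\in[\frac12,1)$, an integer $1\le L\le H$ and a multiple $N$ of $6$. Theorem 1 uses $L=1$. Set

$$v=\tfrac1{48},\qquad u=\gamma^2v,\qquad \beta_\theta=\tfrac{2}{3\theta}\quad(\theta\in\{1,2\}).$$

Note that $1-\beta_\theta=\theta/3$. A model is indexed by $\theta$ and a *hidden set* $Z\subset[N]$ of size $\beta_\theta N$. The states are $s_0,y,z,g,h,\bot$ and the *layer states* $(x,\ell)\in[N]\times[L]$. The actions are $1,2,3$.

| State | Action | Next state |
|---|---|---|
| $s_0$ | 1 | $(x,1)$ with $x\sim\mathrm{Unif}(Z)$ |
| $s_0$ | 2 | $(x,1)$ with $x\sim\mathrm{Unif}(Z^c)$ |
| $s_0$ | 3 | same as action $\theta$ |
| $(x,\ell)$, $\ell<L$ | 1, 2 | $(x,\ell+1)$ |
| $(x,\ell)$, $\ell<L$ | 3 | $(x',\ell+1)$ with $x'\sim\mathrm{Unif}([N])$ |
| $(x,L)$, $x\in Z$ | any | $y$ with probability $\theta u$, otherwise $z$ |
| $(x,L)$, $x\notin Z$ | any | $g$ with probability $1/\theta$, otherwise $z$ |
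| $g$ | 1 | $h$ |
| $h$ | any | $y$ with probability $\theta^2v$, otherwise $z$ |
| all other pairs | | $\bot$ |

The single cost $C$ equals $1$ at $(y,1)$, $(z,3)$ and $(g,3)$, and is $0$ elsewhere. The reward and threshold are

$$R(s,a)=\tfrac12\big(C(s,a)+\mathbf 1\{a\ne3\}\big),\qquad \tau=\tfrac23\gamma^{L+1}u.\tag{1}$$

Since $\gamma^H\ge1/4$, we have $\tau\ge1/2304>10\epsilon_0$.

The policy class is $\Pi=\{\pi_1,\pi_2,\mu\}$, where:

- $\pi_1$ always plays $1$;
- $\pi_2$ plays $1$ at layer states and $2$ elsewhere;
- $\mu$ is uniform, except that $\mu(\cdot|g)=(0,\frac23,\frac13)$.

### 3.2 Proposed Algorithm

For the positive result we replace Assumptions 2–5 by the following.

**Assumption 6.** Some optimal mixture $\pi^\star=\sum_{j=1}^m\beta_j\pi_j$, with all $\beta_j>0$, has $\|w^{\pi^\star}\|_\infty\le C^\star_\infty$ and $\|w^{\pi^\star}\|_{2,\mu}\le C^\star_{\ell_2}$. In addition, one of the following holds.

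- **(a) Component realizability.** $\mathcal W$ contains a positive multiple of each $w^{\pi_j}$.
- **(b) Completeness.** For each $U$, a known subclass $\mathcal F_U\subseteq\mathcal F$ contains $Q_U^\pi$ and is closed under $\mathcal T_U^\pi$, for all $\pi\in\Pi$.

Let $\iota=\log(4(I+1)|\Pi||\mathcal F|^2|\mathcal W|/\delta)$, taking $|\mathcal W|=1$ in case (b). Define

$$\widehat r(w)=\|w\|_{2,\mathcal D}\sqrt{\iota/n}+\|w\|_\infty\,\iota/n .$$

In case (a), the confidence set $\mathcal F_{\pi,U}$ consists of the $f\in\mathcal F$ such that

$$\big|\mathbb E_{\mathcal D}\big[w(s,a)\big(f(s,a)-U(s,a)-\gamma f(s',\pi)\big)\big]\big|\le6H\,\widehat r(w)\quad\text{for all }w\in\mathcal W.$$

In case (b), let $\mathcal L(f',f)=\mathbb E_{\mathcal D}[(f'(s,a)-U(s,a)-\gamma f(s',\pi))^2]$. Then $\mathcal F_{\pi,U}$ consists of the $f\in\mathcal F_U$ such that

$$\mathcal L(f,f)-\min_{f'\in\mathcal F_U}\mathcal L(f',f)\le6H^2\iota/n.$$

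> **Algorithm 1: Pessimistic mixture program**
>
> **Input:** dataset, function classes, thresholds, accuracy $\epsilon$, confidence $\delta$.
>
> 1. For each $\pi\in\Pi$, compute $\underline J_R(\pi)=\min_{f\in\mathcal F_{\pi,R}}f(s_0,\pi)$ and $\overline J_{C_i}(\pi)=\max_{f\in\mathcal F_{\pi,C_i}}f(s_0,\pi)$.
> 2. Over probability vectors $\alpha$ on $\Pi$, maximize $\sum_\pi\alpha_\pi\underline J_R(\pi)$ subject to $\sum_\pi\alpha_\pi\overline J_{C_i}(\pi)\le\tau_i+\epsilon$ for all $i$.
>
> **Return:** the mixture $\sum_\pi\alpha_\pi\pi$, or any policy if a step has no solution.

### 3.3 Main Results

**Theorem 1 (One constraint makes learning impossible).** *For every $\gamma\in[\frac12,1)$ and every $n$, there is a family that is hard for $n$ transitions and has the following properties.*

1. *It has one constraint, three actions and $O(n^2)$ states, with $|\Pi|=3$, $|\mathcal F|\le12$ and $|\mathcal W|=2$.*
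2. *Assumptions 1–5 hold in every model, with $C_\infty=9$, $C_{\ell_2}=3$ and $\varphi=\Omega(1-\gamma)$. The distribution $d^\mu$ is the same in all models.*
3. *The solution of (OPT) is unique, and it is optimal among all feasible policies.*
4. *For every $\lambda\ge0$, one known member of $\Pi$ is optimal for the unconstrained reward $R-\lambda C$, at every state of every model.*

By the last item, the difficulty is entirely due to the constraint. The learner knows which two policies to mix and knows the optimal value. It cannot learn the mixing probability, and no other policy avoids the need to do so. Since Assumption 3 holds, the theorem also rules out a single-policy coverage guarantee from Assumptions 1, 2, 4 and 5.

**Remark 1.** The guarantee for PDCA is conditional on its two oracles, so Theorem 1 does not contradict it. Theorem 1 shows that the oracles carry statistical assumptions of their own: they cannot both be implemented from the data under Assumptions 1–5. The difficulty of policy evaluation was known [3, 6]. What is new is that a realizable optimal MIW does not let any algorithm get around it.

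**Remark 2.** In this family, a stationary optimal policy lies in a known class of size two, obtained by normalizing $w\,d^\mu$ for $w\in\mathcal W$. The optimal action-value function of every Lagrangian reward lies in $\mathrm{span}(\mathcal F)$. These are the conditions under which [8] exhibits spurious saddle points. By Theorem 1, no other method succeeds under those conditions alone.

**Theorem 2 (Robustness).** *In each of the following settings there is a hard family satisfying Assumptions 1–5, with one constraint, a unique solution of (OPT), $\varphi=\Omega(1-\gamma)$, and $|\mathcal A|,|\Pi|,|\mathcal F|,|\mathcal W|=O(1)$.*

- ***(a) Trajectories.*** *Here $\gamma\ge\frac12$, the coverage constants are at most $9$, and the data are $n\le\frac1{10}(3/2)^{\lfloor H\rfloor-1}$ independent infinite trajectories of $\mu$.*
- ***(b) Full coverage.*** *Here $\gamma\ge\frac34$ and $n\le\frac1{10}2^{\lfloor H/2\rfloor}$. The coverage constants are $O(H)$, and so is $\|w^\pi\|_\infty$ for every history-dependent policy $\pi$.*
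- ***(c) Realizable optimal values.*** *Here $\gamma=\frac12$, the coverage constants are at most $8$, and $n$ is arbitrary. A stationary policy with the same occupancy measure as $\pi^\star$ has its reward and cost action-value functions in $\mathcal F$.*

The next two theorems show what does suffice, and at what cost.

**Theorem 3 (Single-policy coverage).** *Under Assumptions 1 and 6, Algorithm 1 returns an $\epsilon$-good policy with probability at least $1-\delta$ whenever*

$$n\ge m\,\iota\left(\frac{1600\,(C^\star_{\ell_2})^2H^4}{\epsilon^2}+\frac{40\,C^\star_\infty H^2}{\epsilon}\right).$$

*If the solution of (OPT) is unique, then $m\le I+1$.*

When $I=0$ and the optimum is unique, we have $m=1$, and Assumptions 4 and 5 imply Assumption 6(a). Thus identical hypotheses give a state-independent $O(1/\epsilon^2)$ bound with no constraint, and no state-independent bound with one.

**Theorem 4 (The factor $I$ is necessary).** *Let $\gamma=\frac12$, $I\ge1$, $C^\star\ge9$ and $0<\epsilon\le\frac1{32}$, and let $d\ge32\log(2I)$ be an integer. There is a family with $I$ constraints, a unique solution of (OPT) and $\log(|\Pi||\mathcal F||\mathcal W|)=O(d)$. It satisfies Assumption 1, Assumption 2 with $\varphi=\frac14$, and both cases of Assumption 6 with $C^\star_\infty=C^\star$. If*

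$$n\le\frac{I\,C^\star d}{24576\,\epsilon^2},$$

*then every learner, in some model, fails to return an $\epsilon$-good policy with probability at least $\frac12$.*

In this regime the minimax sample complexity is therefore $\Theta(I\,C^\star d/\epsilon^2)$. Under completeness and Assumption 3, the dependence on $I$ is only logarithmic, by the proof of Lemma 4. The factor $I$ is the price of covering only the optimal mixture.

## 4 ANALYSIS

This section outlines the proof of Theorem 1, where $L=1$. Complete proofs of all four theorems are in the appendices.

### 4.1 The Mixture Hides Its Components

The policy $\pi_1$ enters $Z$ and $\pi_2$ enters $Z^c$, so the MIW of either one reveals $Z$. Their costs are $\tau/\beta_\theta$ and $0$. The constraint therefore forces the mixing weight $\beta_\theta$, which is also the density of $Z$. Consequently

$$w^{\pi^\star}((x,1),1)=\beta_\theta\frac{3\cdot\mathbf 1\{x\in Z\}}{\beta_\theta}+(1-\beta_\theta)\frac{3\cdot\mathbf 1\{x\notin Z\}}{1-\beta_\theta}=3 .\tag{2}$$

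The value functions do not reveal $Z$ either. The route through $g$ and $h$ gives $\pi_1$ the same cost from $Z^c$ as from $Z$. No member of $\Pi$ takes this route from $s_0$, so the data need not cover it.

### 4.2 A Good Policy Reveals $\theta$

By (1), a good policy must almost never play action 3 and must spend nearly the whole budget $\tau$. Without action 3, both routes to $y$ have discounted probability proportional to $\theta$. A good policy must therefore choose the costly actions with probability close to $\beta_\theta$, which is either $2/3$ or $1/3$.

### 4.3 The Data Do Not Reveal $\theta$

Under $\mu$, the layer is exited to $y$ with probability $\beta_\theta\theta u=2u/3$, and to $g$ with probability $(1-\beta_\theta)/\theta=1/3$. Neither number depends on $\theta$. For a random $Z$, the data are uninformative until some layer state appears twice, which takes order $\sqrt N$ samples.

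## 5 CONCLUSION

Realizability of the optimal MIW replaces Bellman completeness in unconstrained offline RL, but not in constrained offline RL. The MIW of a mixture can be simple even when the MIWs needed to evaluate its components are arbitrarily complex. Component realizability or completeness restores learnability under single-policy coverage, at a cost linear in the number of constraints.

We prove the three parts of Theorem 2 separately and do not claim that they hold simultaneously. We also do not settle the optimal horizon dependence in Theorem 3. Algorithm 1 enumerates $\Pi$, so its guarantee is statistical only.

# Supplementary Materials

## A INDISTINGUISHABILITY LEMMA

Consider finitely many *ground sets*, each of size $N$. Given $\theta$, each receives an independent, uniformly random hidden subset of a prescribed size. A *block* is a hidden subset or its complement. Assume that every nonempty block has at least $N/3$ elements.

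Suppose an observation is generated in two steps.

1. Independently of the hidden subsets, draw a *pattern* and a list of at most $M$ block names. The pattern determines the length of the list and the ground set of each entry.
2. Draw one uniform element from each listed block, independently.

The observation consists of the pattern and the drawn elements. The block names are not otherwise disclosed. Let $\mathbb P_\theta$ be the law of the observation and $\overline{\mathbb P}_\theta$ the law of the pattern.

**Lemma 1.** $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\mathrm{TV}(\overline{\mathbb P}_1,\overline{\mathbb P}_2)+3M^2/N$.

*Proof.* Condition on the pattern and the list. Any two draws coincide with probability at most $3/N$, so all draws are distinct except with probability at most $3M^2/(2N)$.

After averaging over the hidden subsets, the law of the draws is invariant under permutations of each ground set. Conditionally on being distinct, the draws are therefore uniform among all distinct tuples from the specified ground sets.

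Hence $\mathbb P_\theta$ is within $3M^2/(2N)$ of the law obtained by drawing a pattern from $\overline{\mathbb P}_\theta$ and filling it with uniform distinct elements. The filling step does not depend on $\theta$, so it cannot increase total variation. The triangle inequality gives the claim. ∎

We always take $N=30M^2$, so that the last term is $1/10$. We also use the following standard fact: if a test identifies $\theta$ with error below $2/5$ under both laws, then $\mathrm{TV}(\mathbb P_1,\mathbb P_2)>1/5$.

## B PROPERTIES OF THE HARD INSTANCE

Let $J_3(\pi)=\mathbb E^\pi\sum_t\gamma^t\mathbf 1\{a_t=3\}$. By (1), every policy satisfies

$$2J_R(\pi)=H+J_C(\pi)-J_3(\pi).\tag{3}$$

Every costly pair leads to $\bot$, so a trajectory incurs cost at most once.

**Lemma 2.** *For every $L$, the family of Section 3.1 satisfies items 2–4 of Theorem 1, with $|\mathcal F|\le12$ and $|\mathcal W|=2$.*

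*Proof.* **Value functions.** Direct computation gives the following values of $V_C^\pi$.

| | $y$ | $z$ | $g$ | $(x,L)$, $x\in Z$ | $(x,L)$, $x\notin Z$ |
|---|---|---|---|---|---|
| $\pi_1$ | $1$ | $0$ | $\gamma^2\theta^2v=\theta^2u$ | $\gamma\theta u$ | $\gamma\theta u$ |
| $\pi_2$ | $0$ | $0$ | $0$ | $0$ | $0$ |
| $\mu$ | $1/3$ | $1/3$ | $1/3$ | $\gamma/3$ | $\gamma/3$ |

The last two columns agree, and at layer $L$ the action does not affect $Q_C^\pi$. At earlier layers and at $s_0$, $Q_C^\pi$ is $\gamma$ times the constant value of the next layer. The remaining states never lead back to a layer. So $Q_C^\pi$ depends on the model only through $\theta$.

Each policy in $\Pi$ plays action 3 with a state-independent probability. By (1), $Q_R^\pi$ also depends only on $\theta$. Let $\mathcal F$ consist of these at most $3\cdot2\cdot2$ functions.

**Coverage.** Under $\mu$, the first layer is entered in $Z$ with probability $\beta_\theta$, so $x$ is uniform on $[N]$. It stays uniform at every layer. At time $L+1$, the states $y,g,z$ have probabilities

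$$\big(\tfrac{2u}3,\ \tfrac13,\ \tfrac{2(1-u)}3\big),\tag{4}$$

and from time $L+2$ on the state is $\bot$. Thus $d^\mu$ is the same in all models.

The policies $\pi_1$ and $\pi_2$ also reach $\bot$ at time $L+2$. Their MIWs, at the actions they play, are as follows.

| | $s_0,\bot$ | $(x,\ell)$ | $y$ | $g$ | $z$ |
|---|---|---|---|---|---|
| $\pi_1$ | $3$ | $3\cdot\mathbf 1\{x\in Z\}/\beta_\theta$ | $9\theta/2$ | $0$ | $\frac{9(1-\theta u)}{2(1-u)}$ |
| $\pi_2$ | $3$ | $3\cdot\mathbf 1\{x\notin Z\}/(1-\beta_\theta)$ | $0$ | $9/(2\theta)$ | $\frac{9(1-1/\theta)}{2(1-u)}$ |

All entries are at most $9$, which gives Assumption 3 with $C_{\ell_2}=3$.

**The optimum.** By (3), every feasible policy has $2J_R\le H+\tau$, with equality exactly when $J_C=\tau$ and $J_3=0$. We have $J_3(\mu)>0$, $J_C(\pi_2)=0$ and $J_C(\pi_1)=\gamma^{L+1}\theta u=\tau/\beta_\theta$. Hence

$$\pi^\star=\beta_\theta\pi_1+(1-\beta_\theta)\pi_2$$

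is the unique solution of (OPT), and it is optimal among all feasible policies. The policy $\pi_2$ gives Assumption 2 with $\varphi=(1-\gamma)\tau$.

**Weights.** Identity (2) holds at every layer, and the other entries of the table depend only on $\theta$. So $w^{\pi^\star}$ is one of two functions, which we take as $\mathcal W$. Both are bounded by $9$ and have mean $1$ under the common $d^\mu$. This gives Assumptions 4 and 5.

**Lagrangian rewards.** We have $R-\lambda C=(\frac12-\lambda)C+\frac12\mathbf 1\{a\ne3\}$. For $\lambda\ge\frac12$ this is at most $\frac12$, and $\pi_2$ earns $\frac12$ at every state.

For $0\le\lambda\le\frac12$, the action-value function of $\pi_1$ is

$$(\tfrac12-\lambda)Q_C^{\pi_1}(s,a)+\tfrac H2-\tfrac12\mathbf 1\{a=3\}.$$

At every state, $Q_C^{\pi_1}(s,2)\le Q_C^{\pi_1}(s,1)$ and $0\le Q_C^{\pi_1}\le1$. So $\pi_1$ is greedy for its own action-value function, and is therefore optimal. ∎

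A *probe* is a pair $(x,x')\sim\mathrm{Unif}(Z)\times\mathrm{Unif}(Z^c)$. Probes are used only in the analysis, to handle policies whose actions depend on the identity of a layer state.

**Lemma 3.** *Suppose a learner returns an $\epsilon_0$-good policy with probability at least $2/3$ in every model. Then there is a test, using the dataset and $216$ independent probes, that identifies $\theta$ with error below $2/5$ in every model.*

*Proof.* For any policy $\pi$, define $p_\pi(x,x')$ as the sum of two probabilities:

- the probability that $\pi$, shown the states $s_0,(x,1),\dots,(x,L),y$, plays $1$ at $s_0$, plays $1$ at $y$, and never plays $3$;
- the probability that $\pi$, shown the states $s_0,(x',1),\dots,(x',L),g,h,y$, plays $2$ at $s_0$, plays $1$ at $g$ and at $y$, and never plays $3$.

The first actions differ, so $p_\pi\in[0,1]$. The function $p_\pi$ can be computed from $\pi$ without knowing the model. Let $G$ be its mean over a probe.

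Let $J^0$ be the expected discounted cost incurred strictly before the first use of action 3. Such cost arises only along the two routes above. Their transition probabilities, multiplied by the discount at $y$, are $\gamma^{L+1}\theta u$ and $\gamma^{L+3}\theta^{-1}\theta^2v$. Both equal $\tau/\beta_\theta$, so

$$J^0=\tau G/\beta_\theta.$$

Any other cost is at most $1$, occurs once, and occurs no earlier than a use of action 3. Therefore $J_C-J_3\le J^0\le J_C$.

If $\pi$ is $\epsilon_0$-good, then $J_C\le\tau+\epsilon_0$, and (3) gives $J_C-J_3\ge\tau-2\epsilon_0$. Since $\epsilon_0\le\tau/10$, we get $0.8\beta_\theta\le G\le1.1\beta_\theta$. In particular,

$$G\ge\tfrac9{20}+\tfrac1{12}\quad\text{if }\theta=1,\qquad G\le\tfrac9{20}-\tfrac1{12}\quad\text{if }\theta=2.$$

The test runs the learner, averages $p_\pi$ over the probes, and compares the result with $9/20$. In a fixed model the probes are independent of $\pi$. By Hoeffding's inequality, the error is at most $\frac13+e^{-2\cdot216/144}<\frac25$. ∎

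## C CONCENTRATION INEQUALITIES

Let $r(w)=\|w\|_{2,\mu}\sqrt{\iota/n}+\|w\|_\infty\iota/n$.

**Lemma 4.** *Under Assumptions 1 and 6, the following hold with probability at least $1-\delta$. For all $\pi\in\Pi$ and all $U$, we have $Q_U^\pi\in\mathcal F_{\pi,U}$. For every component $\pi$ of $\pi^\star$, every $U$ and every $f\in\mathcal F_{\pi,U}$,*

$$|f(s_0,\pi)-J_U(\pi)|\le20H^2\,r(w^\pi).$$

*Proof.* We use Bernstein's inequality in the following form. For i.i.d. variables with standard deviation at most $\sigma$ that lie within $b$ of their mean, the sample mean deviates by at most $\sigma\sqrt{2\iota/n}+2b\iota/(3n)$, except with probability $2e^{-\iota}$. The choice of $\iota$ covers all union bounds below. We also use the telescoping identity

$$f(s_0,\pi)-J_U(\pi)=H\,\mathbb E_\mu\big[w^\pi\,(f-\mathcal T_U^\pi f)\big].\tag{5}$$

**Case (a).** Applying Bernstein's inequality to $w^2$ gives

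$$\big|\|w\|_{2,\mathcal D}^2-\|w\|_{2,\mu}^2\big|\le\tfrac12\|w\|_{2,\mu}^2+2\|w\|_\infty^2\,\iota/n.$$

It follows that $r(w)\le3\widehat r(w)$ and $\widehat r(w)\le3r(w)$.

Next, $|f(s,a)-U(s,a)-\gamma f(s',\pi)|\le H$. So the empirical mean in the definition of $\mathcal F_{\pi,U}$ is within $2Hr(w)$ of $\mathbb E_\mu[w(f-\mathcal T_U^\pi f)]$, for all $\pi,U,f,w$.

For $f=Q_U^\pi$ the population mean is zero, and $2Hr(w)\le6H\widehat r(w)$, so $Q_U^\pi$ is retained. Every retained $f$ satisfies

$$|\mathbb E_\mu[w(f-\mathcal T_U^\pi f)]|\le6H\widehat r(w)+2Hr(w)\le20Hr(w).$$

The two ends of this inequality are positively homogeneous in $w$, so it holds for the MIW of each component. Now apply (5).

**Case (b).** For $f,f'\in\mathcal F_U$, let $T=U(s,a)+\gamma f(s',\pi)$ and

$$Y=(f'(s,a)-T)^2-((\mathcal T_U^\pi f)(s,a)-T)^2.$$

Then $\mathbb EY=\|f'-\mathcal T_U^\pi f\|_{2,\mu}^2$, $|Y|\le H^2$ and $\mathbb EY^2\le4H^2\,\mathbb EY$. Bernstein's inequality gives

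$$|\mathbb E_{\mathcal D}Y-\mathbb EY|\le\tfrac12\mathbb EY+6H^2\iota/n.$$

Taking $f=Q_U^\pi$ shows that $\mathcal L(f',f)-\mathcal L(f,f)\ge-6H^2\iota/n$ for every $f'$. So $Q_U^\pi$ is retained.

For a retained $f$, take $f'=f$. Since $\mathcal T_U^\pi f\in\mathcal F_U$, we have $\mathbb E_{\mathcal D}Y\le6H^2\iota/n$, and hence $\|f-\mathcal T_U^\pi f\|_{2,\mu}^2\le24H^2\iota/n$. By (5) and Cauchy–Schwarz, the value error is at most $5H^2\|w^\pi\|_{2,\mu}\sqrt{\iota/n}$, for every $\pi\in\Pi$ with a finite MIW. ∎

## D PROOF OF MAIN RESULTS

### D.1 Proof of Theorem 1

Take $L=1$, $M=n+432$ and $N=30M^2$. Lemma 2 gives items 1–4.

Draw $Z$ uniformly given $\theta$, and consider the dataset together with $216$ probes. Its pattern is obtained by erasing every index $x$. Given their blocks, the erased indices are independent and uniform, and there are at most $M$ of them. So Lemma 1 applies.

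By (4), and because neither $(g,1)$ nor $h$ occurs in the data, the law of the pattern does not depend on $\theta$. Thus $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/10$. If the family were not hard, Lemma 3 would give $\mathrm{TV}(\mathbb P_1,\mathbb P_2)>1/5$, a contradiction. ∎

### D.2 Proof of Theorem 2(a)

Take $L=\lfloor H\rfloor$. Lemmas 2 and 3 apply unchanged.

A trajectory draws a new index on leaving $s_0$, and after each use of action 3 in layers $1,\dots,L-1$. The pattern records all actions, so it determines where these draws occur. A uniform draw from $[N]$ amounts to choosing $Z$ with probability $\beta_\theta$, or $Z^c$ otherwise, and then drawing uniformly from that block. So Lemma 1 applies with $M=nL+432$.

For both values of $\theta$, the actions $a_0,\dots,a_L$ are independent and uniform. If one of $a_1,\dots,a_{L-1}$ equals $3$, the last index is uniform on $[N]$. The exit state then has law (4), and the rest of the trajectory also has a law independent of $\theta$. Therefore

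$$\mathrm{TV}(\overline{\mathbb P}_1,\overline{\mathbb P}_2)\le n(2/3)^{L-1}\le\tfrac1{10}.$$

So $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le1/5$, and Lemma 3 shows that the family is hard. ∎

### D.3 Proof of Theorem 2(b)

We take $L=1$ and replace the unobserved route through $h$ by a covered chain. Only the end of the chain reveals $\theta$, and no policy reaches it with more than exponentially small probability.

**Parameters.** Let $K=\lfloor H/2\rfloor\ge2$ and $\eta=v/(2K)$. Set $v_1=\theta^2v$ and $b_K=1$. For $k<K$, set

$$b_k=\frac{v}{Kv_k},\qquad q_k=\frac{1-1/K}{1-b_k},\qquad v_{k+1}=\frac{v_k}{\gamma^2q_k}.$$

By induction, $v_k\ge v$, and for $k<K$ we have $b_k\le1/K$ and $q_k\in[1-1/K,1]$. Hence

$$v_k\le4v\,\gamma^{-2K}(1-1/K)^{-(K-1)}\le16e\,v<1.$$

In particular, $b_k\ge v/K$ for all $k$.

**The chain.** Delete $h$, write $g_1=g$, and add states $g_2,\dots,g_K$. Add sets $X_1,\dots,X_K$ of $N$ states each. For $k<K$, the hidden subset $Z_k\subset X_k$ has size $N/2$. Let $Z_K=X_K$. The transitions are as follows.

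- At $g_k$, action 1 leads to $\mathrm{Unif}(Z_k)$, and the other actions lead to $\bot$.
- From $Z_k$, every action leads to $y$ with probability $v_k$, and otherwise to $z$.
- From $X_k\setminus Z_k$, every action leads to $g_{k+1}$ with probability $q_k$, and otherwise to $z$.

Set $C(g_k,3)=1-\gamma^2\eta$, give the other new pairs cost zero, and define $R$ by (1). Let $\mu(\cdot|g_k)=(\eta,\frac23-\eta,\frac13)$, with $\mu$ uniform elsewhere. At the new states, $\pi_1$ plays $1$ and $\pi_2$ plays $2$.

**Direct entry.** Define

$$D_k=\tfrac13\gamma^22^{-k},\qquad G_1=\tfrac29\gamma^2,\qquad G_{k+1}=\gamma(1-1/K)D_k.$$

These satisfy $\frac34D_k\le G_k\le2D_k$. Redirect action 3 at each state $(x,1)$, so that it enters a block of the chain uniformly, with probabilities

$$\rho(Z_k)=\frac3{\gamma^2}(b_kD_k-\gamma\eta G_k),\qquad \rho(X_k\setminus Z_k)=\frac3{\gamma^2}(1-b_k)D_k.$$

With the remaining probability it leads to $\bot$. This is a valid distribution, because $b_k\ge2\eta$ and $\rho(X_k)\le2^{-k}$.

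Write $D(\cdot)=H\,d^\mu(\cdot)$. Direct entry contributes $\gamma^2\rho/3$ to $D$, and entry through $g_k$ contributes $\gamma\eta D(g_k)$ to $Z_k$. By induction on $k$,

$$D(g_k)=G_k,\qquad D(Z_k)=b_kD_k,\qquad D(X_k\setminus Z_k)=(1-b_k)D_k.\tag{6}$$

**Realizability.** Backward induction shows that, throughout $X_k$, the cost values of $\pi_1,\pi_2,\mu$ are $\gamma v_k$, $0$ and $\gamma/3$. For $\pi_1$ this uses $\gamma^2q_kv_{k+1}=v_k$. For $\mu$ it uses

$$V_C^\mu(g_k)=\tfrac13(1-\gamma^2\eta)+\tfrac13\gamma^2\eta=\tfrac13.$$

The values at $g_1$ are thus those in Lemma 2, and the redirected action does not depend on $x$. So all action-value functions again depend only on $\theta$.

The occupancy measures of $\pi_1$ and $\pi_2$ are unchanged. So are the unique optimum and the Slater margin. Since $d^\mu$ is still uniform on the layer states and does not otherwise depend on the hidden sets where $\pi^\star$ goes, $w^{\pi^\star}$ also depends only on $\theta$.

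**Coverage.** Every state other than $\bot$ is visited at most once, and blocks are entered uniformly. Treat each remaining state other than $\bot$ as a block by itself. For any policy $\pi$ and any state $s$ in a block $B$,

$$w^\pi(s,a)\le\frac{\mathbb P^\pi(\text{enter }B)}{D(B)\,\mu(a|s)}.$$

A trajectory that enters $X_{k-1}$ through $g_{k-1}$ lands in $Z_{k-1}$ and then leaves the chain. So for $k\ge2$, reaching $g_k$ or $X_k$ requires direct entry into $X_{k-1}$ or $X_k$. This has probability at most $3\cdot2^{-k}\le16D_k$. The same bound is trivial for $k=1$.

By (6), $w^\pi\le48K/v$ on the chain. The blocks $\{s_0\},Z,Z^c,\{y\},\{z\}$ have $D$ bounded below by an absolute constant, and $d^\mu(\bot)$ is bounded below as well. Hence $\|w^\pi\|_\infty=O(H)$ for every policy. This gives Assumptions 3 and 4.

**Hardness.** Extend each probe by $x''\sim\mathrm{Unif}(Z_1)$, and use $x''$ in place of $h$ on the second route in Lemma 3. Since $v_1=\theta^2v$, the proof of that lemma is unchanged. Apply Lemma 1 with $M=2n+648$, where a pattern records the ground set of each erased state.

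The quantities $D_k$, $G_k$ and $\rho(X_k)$ do not depend on $\theta$. For $k<K$, neither do the exit probabilities $b_kv_k=v/K$ and $(1-b_k)q_k=1-1/K$. The only dependence on $\theta$ is in how the mass leaving $X_K$ splits between $y$ and $z$.

This affects transitions out of $X_K$, $y$ and $z$, and changes the law of a single pattern by at most $2D_K\le2^{-K}$ in total variation. Therefore

$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le n2^{-K}+\tfrac1{10}\le\tfrac15,$$

and the family is hard. ∎

### D.4 Proof of Theorem 2(c)

**Construction.** Let $\gamma=\frac12$. Besides $s_0,\top,\bot$, there are two branches $j\in\{1,2\}$. Branch $j$ has a set $X_j$ of $N$ states with a hidden subset $Z_j$, and three further states $z_j,g_{j,1},g_{j,2}$.

The actions at $s_0$ are the pairs $(j,a)$ with $a\in\{1,2,3\}$. Each $g_{j,a}$ has actions $+,-,?$. Every other state has one action.

Action $+$ leads to $\top$ and action $-$ leads to $\bot$. The state $z_j$ leads to $\top$ or $\bot$ with equal probability. Both $\top$ and $\bot$ lead to $\bot$. The remaining transitions depend on $\theta\in\{1,2\}$.

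| | Branch $j=\theta$ | Branch $j\ne\theta$ |
|---|---|---|
| Size of $Z_j$ | $N/2$ | $2N/3$ |
| $(j,1),(j,2),(j,3)$ lead uniformly to | $Z_j,\ Z_j^c,\ X_j$ | $Z_j,\ Z_j,\ Z_j^c$ |
| From $Z_j$ | $g_{j,2}$ with probability $\frac13$, otherwise $z_j$ | $z_j$ |
| From $Z_j^c$ | $g_{j,1}$ with probability $\frac13$, otherwise $z_j$ | $g_{j,1}$ or $g_{j,2}$, equally likely |
| Action $?$ leads to | $\top$ | $\bot$ |

The actions $(j,1),(j,2),(j,3)$ have rewards $1,\frac12,0$ and costs $1,0,0$. The state $\top$ has reward $1$. All other rewards and costs are zero, and $\tau=\frac12$.

The policy $\mu$ is uniform at $s_0$, and uniform on $\{+,-\}$ at each $g_{j,a}$. For $j,a\in\{1,2\}$, the policy $\pi_{j,a}$ starts with $(j,a)$, plays $?$ at $g_{j,a}$, plays $+$ at $g_{j,3-a}$, and agrees with $\mu$ in the other branch. These five policies form $\Pi$.

**The optimum.** The state $\top$ can be reached only at time $3$. After $(\theta,1)$ or $(\theta,2)$, it is reached with probability at most $\frac23$. After $(j,1)$ or $(j,2)$ with $j\ne\theta$, the probability is $\frac12$. Checking each first action gives, for every policy,

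$$J_R(\pi)\le\tfrac7{12}+\tfrac12J_C(\pi)-\tfrac1{48}\,\mathbb P^\pi\big(a_0\notin\{(\theta,1),(\theta,2)\}\big).\tag{7}$$

Equality holds for $\pi_{\theta,1}$ and $\pi_{\theta,2}$. So the unique optimum is $\pi^\star=\frac12\pi_{\theta,1}+\frac12\pi_{\theta,2}$. Slater's condition holds with $\varphi=\frac14$.

Let $\bar\pi_\theta$ be the stationary policy that chooses $(\theta,1)$ or $(\theta,2)$ uniformly, plays $+$ in branch $\theta$, and agrees with $\mu$ in the other branch. It has the same occupancy measure as $\pi^\star$.

**Assumptions.** From every $x\in X_j$, regardless of $Z_j$, the probability of reaching $\top$ is:

- $\frac12$ for a policy that agrees with $\mu$ in branch $j$;
- $\frac12$ for $\pi_{j,a}$ when $j\ne\theta$;
- $\frac23$ for $\pi_{\theta,a}$ and $\bar\pi_\theta$ when $j=\theta$.

Also, $Q_C^\pi=C$ for every policy. So thirteen functions realize all the required action values.

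The distribution $d^\mu$ is the same in all models and is uniform on each $X_j$. No member of $\Pi$ plays $?$ at a state that it reaches. The MIWs of these policies are at most $6$ at $s_0$, at most $4$ on $X_j$, at most $8$ at $g_{j,a}$, and at most $3$ elsewhere.

Finally, $w^{\pi^\star}$ equals $2$ on $X_\theta$ and $0$ on the other branch, and its remaining values do not involve the hidden sets. So $|\mathcal W|=2$ suffices.

**Hardness.** Under $\mu$, each $X_j$ is exited to $z_j,g_{j,1},g_{j,2}$ with probabilities $\frac23,\frac16,\frac16$, for both values of $\theta$. The action $?$ is never observed. Lemma 1 with $M=n$ gives $\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\frac1{10}$.

By (7), an $\epsilon_0$-good policy enters the wrong branch with probability at most $72\epsilon_0<\frac12$. So a successful learner would identify $\theta$ with error at most $\frac13$, a contradiction. ∎

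This is consistent with Theorem 3, since the value function of the other candidate $\bar\pi_{3-\theta}$ is not in $\mathcal F$.

### D.5 Proof of Theorem 3

Work on the event of Lemma 4. The functions $\beta_jw^{\pi_j}$ are nonnegative and sum to $w^{\pi^\star}$. Hence

$$\beta_j\|w^{\pi_j}\|_\infty\le C^\star_\infty,\qquad \sum_j\beta_j^2\|w^{\pi_j}\|_{2,\mu}^2\le(C^\star_{\ell_2})^2.$$

By Cauchy–Schwarz and the bound on $n$,

$$20H^2\sum_j\beta_j\,r(w^{\pi_j})\le20H^2\left(C^\star_{\ell_2}\sqrt{\frac{m\iota}n}+\frac{mC^\star_\infty\iota}n\right)\le\epsilon.$$

So the weights of $\pi^\star$ are feasible in step 2 of Algorithm 1, with objective at least $J_R(\pi^\star)-\epsilon$.

Every confidence set contains the true action-value function. Thus $J_R(\pi)\ge\underline J_R(\pi)$ and $J_{C_i}(\pi)\le\overline J_{C_i}(\pi)$ for all $\pi\in\Pi$. Averaging these inequalities with the returned weights shows that the output is $\epsilon$-good. ∎

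### D.6 Proof of Theorem 4

The construction has $I$ branches, each holding $d$ unknown signs. Each value function depends on at most a constant number of branches, so the function classes stay small.

**Construction.** Let $\Delta=16\epsilon$ and $\kappa=9/C^\star$. A model is indexed by $\sigma=(\sigma_1,\dots,\sigma_I)$ with $\sigma_i\in\{\pm1\}^d$. The states are $s_0$, $\bot$, $y_1,\dots,y_I$ and the pairs $(i,k)\in[I]\times[d]$.

The actions are $0,1,\dots,I$ at $s_0$, and $0,\pm1$ at $(i,k)$ and $y_i$. The state $\bot$ has only action $0$. The transitions are as follows.

- Action $0$ always leads to $\bot$, as does every action at $y_i$.
- At $s_0$, action $i$ leads to $(i,k)$ with $k$ uniform.
- At $(i,k)$, action $a=\pm1$ leads to $y_i$ with probability $\frac12+\Delta\sigma_{ik}a$, and otherwise to $\bot$.

Let $R(y_i,a)=(1+a)/2$, and $R=\frac12$ elsewhere. The costs vanish outside $s_0$, and

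$$C_i(s_0,a)=\tfrac12\big(\mathbf 1\{a=i\}+\mathbf 1\{a\ne0\}\big),\qquad \tau_i=\tfrac12(1+1/I).$$

The class $\Pi$ contains the following policies.

- The policy $\pi_0$ always plays $0$.
- The policy $\mu$ chooses each $i\in[I]$ with probability $\kappa/I$ at $s_0$, chooses $0$ otherwise, and is uniform at the other states.
- For $i\in[I]$ and $b\in\{\pm1\}^d$, the policy $\pi_{i,b}$ plays $i$ at $s_0$, $b_k$ at $(i,k)$, $+1$ at $y_i$, and $0$ elsewhere.

**The optimum and its coverage.** We have $J_R(\pi_0)=J_R(\mu)=1$ and

$$J_R(\pi_{i,b})=1+\tfrac18\big(\tfrac12+\Delta\langle\sigma_i,b\rangle/d\big).\tag{8}$$

A mixture attains the largest of these values exactly when it is supported on the policies $\pi_{i,\sigma_i}$. Such a mixture is feasible exactly when it is uniform. This identifies the unique optimum. The policy $\pi_0$ gives $\varphi=\frac14$.

Since $\mu$ plays $+1$ and $-1$ equally often, $d^\mu$ does not depend on $\sigma$. The optimal MIW is at most $1/\kappa$ at $s_0$, $3/\kappa$ at $(i,k)$, $9/\kappa=C^\star$ at $y_i$, and $2$ at $\bot$.

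Let $\mathcal W$ contain the functions $w^{\pi_{i,b}}/I$ from all models. Each depends only on $(i,b,\sigma_i)$, so $|\mathcal W|\le I4^d$. Assumption 6(a) holds.

**Completeness.** Take $\mathcal F_{C_i}=\{C_i\}$. This class is closed under every $\mathcal T_{C_i}^\pi$, because $s_0$ is never revisited.

Let $\mathcal G$ consist of the zero function and the functions

$$((i',k),a)\mapsto\tfrac14\,\mathbf 1\{i'=i,\ a\ne0\}\big(\tfrac12+\Delta b_ka\big),\qquad i\in[I],\ b\in\{\pm1\}^d,$$

each extended by zero to $\bot$. Let $\mathcal F_R$ consist of all functions $1+f$ such that:

- $f(\bot,0)=0$ and $f(y_i,a)=a/2$;
- $f$ agrees with a member of $\mathcal G$ on the states $(i,k)$;
- $f(s_0,a)=\gamma\,\mathbb E[f'(s',\pi)\mid s_0,a]$ for some $f'\in\mathcal G$ and $\pi\in\Pi$.

This class does not depend on $\sigma$, and its size is at most $|\Pi||\mathcal G|^2$. We have

$$\mathcal T_R^\pi(1+f)=1+(R-\tfrac12)+\gamma\,\mathbb E[f(s',\pi)\mid s,a].$$

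Moreover, $f(y_i,\pi)$ equals $\frac12$ if $\pi$ is of the form $\pi_{i,b}$, and $0$ for every other $\pi\in\Pi$. So $\mathcal F_R$ is closed under $\mathcal T_R^\pi$ in every model. A nonempty finite class closed under a contraction contains its fixed point, so $Q_R^\pi\in\mathcal F_R$.

With $\mathcal F=\bigcup_U\mathcal F_U$, Assumptions 1 and 6(b) hold, and $\log(|\Pi||\mathcal F||\mathcal W|)=O(d)$.

**Hardness.** For the returned policy, let $\widehat b_{ik}\in[-1,1]$ be its expected action on reaching $(i,k)$, or $0$ if that state is never reached. Its value is at most the maximum over $i$ of the right side of (8) with $b=\widehat b_i$. So an $\epsilon$-good output implies one of the events

$$E_i=\{\langle\sigma_i,\widehat b_i\rangle\ge d/2\}.$$

Let $\mathbb P$ be the joint law of a uniform $\sigma$, the data and the output. Define $\mathbb Q_i$ in the same way, but generate the data with $\sigma_i$ replaced by zero. Under $\mathbb Q_i$, the output is independent of $\sigma_i$. Hoeffding's inequality gives $\mathbb Q_i(E_i)\le e^{-d/8}$.

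The two data laws have the same $d^\mu$. They differ only in transitions from the pairs $((i,k),\pm1)$, which have total mass $\kappa/(6I)$. At each such pair the $\chi^2$ divergence is $4\Delta^2$. Therefore

$$\mathbb E_{\mathbb Q_i}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q_i}\Big)^2\Big]=\Big(1+\frac{2\kappa\Delta^2}{3I}\Big)^n .$$

By Cauchy–Schwarz and the bounds on $n$ and $d$,

$$\mathbb P(E_i)\le\exp\Big(\frac{768\,n\epsilon^2}{IC^\star}-\frac d{16}\Big)\le e^{-d/32}\le\frac1{2I}.$$

A union bound over $i$ shows that the success probability, averaged over $\sigma$, is at most $\frac12$. Hence it is at most $\frac12$ in some model. ∎
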